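# Sharp cautious-update threshold for the modified limited-memory BFGS method for generalized semi-symmetric tensor equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Liu and Cao solve generalized semi-symmetric tensor equations by a modified L-BFGS method with memory $\tilde m$ and cautious exponent $\mu$. They prove $\liminf\|g_k\|=0$ when the level set, the initial matrices and their inverses are bounded. For the same method and assumptions, this paper proves $\|g_k\|\to0$, with an explicit rate, whenever $\mu\le 2/(2\tilde m+1)$. The bound is exact for every memory size. If $\mu$ is larger and the Armijo constant is below $1/4$, some equation in four unknowns admits a run with strong Wolfe steps and a nonstationary cluster point. Rates for the function values and the smallest gradient norm hold for all $\mu$. For $\mu<2/(2\tilde m+1)$, the iterates converge for almost all linear and constant terms. For $\mu\le1$ and any memory, they converge R-linearly if they cluster at a solution and all solutions are nonsingular.

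**Keywords:** generalized tensor equations; limited-memory BFGS method; cautious update; Łojasiewicz inequality; global convergence

**Mathematics Subject Classification:** 90C30, 90C26, 90C53

## 1. Introduction

Equations built from tensor-vector products occur in discretized differential equations [1] and in multilinear PageRank [2]. When several orders are present, they take the form

$$\mathcal A_mx^{m-1}+\mathcal A_{m-1}x^{m-2}+\cdots+\mathcal A_2x=b,\tag{1}$$

where $\mathcal A_j$ is a real $n$-dimensional tensor of order $j$. With semi-symmetric coefficients, these are the generalized semi-symmetric tensor equations (GSTEs). Lv and Ma [3] treated the case of a single tensor by a Levenberg–Marquardt method, and Yan et al. [4] gave existence results for (1).

For large problems, a natural approach is to minimize the squared residual by the L-BFGS method, which Liu and Nocedal [5] analyzed for uniformly convex functions. Without convexity, safeguards are needed. Dai [6] and Mascarenhas [7] constructed divergent BFGS sequences, and Diao [8] gave examples that cover L-BFGS and all Wolfe constants. Li and Fukushima [9] introduced the cautious update, which discards a pair whose curvature is below $\varepsilon_c\|g_k\|^\mu$. Xu et al. [10] combined it with the curvature correction of Biglari and Ebadian [11] to obtain the modified L-BFGS (ML-BFGS) method for (1). Their main result [10, Theorem 4.1] is $\liminf\|g_k\|=0$. It gives no rate and does not exclude nonstationary cluster points.

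Stronger conclusions are known for methods with other safeguards. Mannel et al. [12] proved $\|g_k\|\to0$, and linear convergence under a Kurdyka–Łojasiewicz-type condition, with a fixed curvature threshold. Li [13] bounded the condition number by a two-sided safeguard, and vom Dahl et al. [14] proved convergence of the iterates of a proximal limited-memory method. The closest work is that of Mannel [15], who obtained $\|g_k\|\to0$ by retesting all stored pairs against the current gradient. He reported knowing no proof that all cluster points are stationary under the standard cautious rule.

This paper answers that question for the ML-BFGS method on GSTEs. Under the assumptions of [10], the results are as follows.

- If $\mu\le2/(2\tilde m+1)$, then $\|g_k\|\to0$ at an explicit rate. For every $\mu$, rates hold for $f_k$ and $\min_{i\le k}\|g_i\|$ (Theorem 4.1).
- If $\mu>2/(2\tilde m+1)$ and the Armijo constant satisfies $c_1<1/4$, a nonstationary cluster point can occur (Theorem 5.1). This includes the values $\mu=1$, $\tilde m=15$, $c_1=10^{-4}$ used in [10].
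- If $\mu<2/(2\tilde m+1)$, the iterates converge for almost every $(\mathcal A_2,b)$ (Corollary 4.1). When $c_1<1/4$, no $\mu>0$ guarantees their convergence for all GSTEs (Theorem 5.1).
- If $\mu\le1$ and all solutions are nonsingular, a run that clusters at a solution converges R-linearly, whatever the memory (Theorem 4.2).

Section 2 collects the preliminaries, and Section 3 recalls the method. Section 4 contains the convergence analysis, Section 5 constructs the counterexamples, and Section 6 concludes.

## 2. Preliminaries

We use the Euclidean norm for vectors and the spectral norm for matrices. The $j$th component of a vector $v$ is $v^{(j)}$.

**Definition 2.1.** A tensor $\mathcal A=(a_{i_1\cdots i_j})$ is semi-symmetric if its entries are unchanged by permutations of $i_2,\dots,i_j$. The vector $\mathcal Ax^{j-1}$ has $i$th component $\sum a_{ii_2\cdots i_j}x^{(i_2)}\cdots x^{(i_j)}$.

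Put

$$F(x)=\sum_{j=2}^m\mathcal A_jx^{j-1}-b,\qquad f(x)=\tfrac12\|F(x)\|^2,\qquad g(x)=\nabla f(x)=J(x)^\top F(x),\tag{2}$$

where $J$ is the Jacobian of $F$. Every polynomial map $\mathbb R^n\to\mathbb R^n$ can be written as such an $F$ with semi-symmetric tensors. A solution of (1) is called nonsingular if $J$ is nonsingular there.

**Definition 2.2.** A number $\theta\in[1/2,1)$ is a Łojasiewicz exponent of $f$ at a stationary point $\bar x$ if $\|g(x)\|\ge c|f(x)-f(\bar x)|^\theta$ near $\bar x$ for some $c>0$.

If $\nabla^2f(\bar x)$ is nonsingular, Taylor's formula gives $\theta=1/2$.

**Lemma 2.1.** [16] *A polynomial of degree at most $d$ in $n$ variables, $d\ge2$, has the Łojasiewicz exponent $1-1/(d(3d-3)^{n-1})$ at every stationary point.*

Thus $f$ always has the exponent $1-1/R$, where $R=(2m-2)(6m-9)^{n-1}$.

**Lemma 2.2.** [17, Proposition 2.6.2] *A continuous semialgebraic function on a closed semialgebraic subset of $\mathbb R^n$ is bounded in absolute value by $C(1+\|x\|^2)^\kappa$ for some constant $C$ and integer $\kappa\ge0$.*

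## 3. Modified L-BFGS method with a cautious update

Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\delta_k=f_k-f_{k+1}$. The modified curvature vector of [10] is

$$\widetilde y_k=y_k+\frac{\phi_k^H}{\|s_k\|^2}s_k,\qquad \phi_k^H=4\delta_k+2(g_{k+1}+g_k)^\top s_k.\tag{3}$$

Hence

$$s_k^\top\widetilde y_k=4\delta_k+3g_{k+1}^\top s_k+g_k^\top s_k.\tag{4}$$

The BFGS update of $H=B^{-1}$ by a pair $(s,y)$ with $s^\top y>0$ is

$$H^+=V^\top HV+\frac{ss^\top}{s^\top y},\quad V=I-\frac{ys^\top}{s^\top y},\qquad B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}.\tag{5}$$

It preserves positive definiteness and is unchanged if $s$ and $y$ are multiplied by the same nonzero number.

**Algorithm 1** (ML-BFGS [10], with stopping tolerance zero).

**Step 1.** Choose $x_0$, $0<c_1<c_2<1$, $\varepsilon_c>0$, $\mu>0$ and an integer $\tilde m\ge1$. Start with $k=0$ and an empty memory.

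**Step 2.** Stop if $g_k=0$. Otherwise obtain $H_k=B_k^{-1}$ from a symmetric positive definite $H_k^{(0)}$ by applying (5) with the stored pairs, oldest first.

**Step 3.** Take $s_k=-\alpha_kH_kg_k$, with $\alpha_k>0$ satisfying the Wolfe conditions

$$\delta_k\ge-c_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge c_2g_k^\top s_k.$$

**Step 4.** Accept and store $(s_k,\widetilde y_k)$ if and only if

$$s_k^\top\widetilde y_k\ge\varepsilon_c\|g_k\|^\mu\|s_k\|^2.\tag{6}$$

Keep the $\tilde m$ newest accepted pairs, increase $k$, and return to Step 2.

A step is a strong Wolfe step if also $|g_{k+1}^\top s_k|\le c_2|g_k^\top s_k|$.

**Remark 3.1.** The truncated BB scaling of [10] uses multiples of $I$ as initial matrices. After an accepted pair $(s,\widetilde y)$, the multiplier is the projection of

$$\omega\frac{\|s\|^2}{s^\top\widetilde y}+(1-\omega)\frac{s^\top\widetilde y}{\|\widetilde y\|^2}$$

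onto $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$, where $\omega\in[0,1]$ is fixed. A rejected pair leaves it unchanged.

## 4. Convergence analysis

We consider an infinite run, so that $g_k\ne0$ for all $k$. The hypotheses of [10] are assumed throughout this section.

**Assumption A.** The level set $\mathcal L(x_0)=\{x:f(x)\le f(x_0)\}$ is bounded, and the matrices $H_k^{(0)}$ and their inverses are uniformly bounded.

Let $L$ be a Lipschitz constant of both $g$ and $\nabla^2f$ on a closed ball containing $\mathcal L(x_0)$. Define

$$f^*=\lim f_k,\qquad \Delta_k=f_k-f^*>0,\qquad G_k=\min_{i\le k}\|g_i\|,\qquad \nu=\mu\left(\tilde m+\tfrac12\right).$$

Let $\varphi_k$ be the angle between $s_k$ and $-g_k$. Let $\theta$ be any Łojasiewicz exponent valid at all stationary cluster points of $\{x_k\}$, for example $1-1/R$. Positive constants $c,C$ may depend on the run and change from line to line, but do not depend on $k$.

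**Lemma 4.1.** *For all $k$, we have $\|\widetilde y_k\|\le2L\|s_k\|$, $|\phi_k^H|\le L\|s_k\|^3/3$, and*

$$\delta_k\ge c_1\|g_k\|\|s_k\|\cos\varphi_k,\qquad \delta_k\ge c\|g_k\|^2\cos^2\varphi_k.\tag{7}$$

*Proof.* Integration by parts gives

$$\phi_k^H=4\int_0^1\left(t-\tfrac12\right)s_k^\top\nabla^2f(x_k+ts_k)s_k\,dt.$$

Hence $|\phi_k^H|\le L\|s_k\|^2$, which bounds $\widetilde y_k$. Subtracting the Hessian at $t=1/2$ leaves the integral unchanged and gives the cubic bound.

The first inequality in (7) is the first Wolfe condition. The second Wolfe condition gives $L\|s_k\|^2\ge s_k^\top y_k\ge(1-c_2)\|g_k\|\|s_k\|\cos\varphi_k$. Substituting this lower bound for $\|s_k\|$ completes (7). ∎

The next lemma is a variant of standard norm estimates; compare [12, Lemma 4.1].

**Lemma 4.2.** *Let $a_1,a_2,a_3\ge1$. Suppose that every pair used in $H_k$ satisfies*

$$\frac{\|s\|\|\widetilde y\|}{s^\top\widetilde y}\le a_1,\qquad\frac{\|s\|^2}{s^\top\widetilde y}\le a_2,\qquad\frac{\|\widetilde y\|^2}{s^\top\widetilde y}\le a_3.$$

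*Then $\cos^{-2}\varphi_k\le Ca_1^{2\tilde m-2}(a_1^2+a_2)a_3$. In particular,*

$$\cos\varphi_k\ge cG_k^\nu.\tag{8}$$

*Proof.* By (5), each update satisfies $\|H^+\|\le4a_1^2\|H\|+a_2$ and $\|B^+\|\le\|B\|+a_3$. After at most $\tilde m$ updates,

$$\|H_k\|\le Ca_1^{2\tilde m-2}(a_1^2+a_2),\qquad\|B_k\|\le Ca_3.$$

The inequalities $\|H_kg_k\|^2\le\|H_k\|g_k^\top H_kg_k$ and $\|g_k\|^2\le\|B_k\|g_k^\top H_kg_k$ give $\cos^{-2}\varphi_k\le\|H_k\|\|B_k\|$. By (6) and Lemma 4.1, we may take $a_1=a_2=a_3=CG_k^{-\mu}$, which yields (8). ∎

An old pair may have been accepted at a much smaller gradient than the current one. The next lemma controls all earlier gradients by the current function value.

**Lemma 4.3.** *For all $k$, $G_k\ge c\Delta_k^\theta$. Consequently, $\cos\varphi_k\ge c\Delta_k^{\theta\nu}$.*

*Proof.* Suppose that the positive numbers $\|g_i\|/\Delta_i^\theta$ tend to zero along a subsequence. A further subsequence of iterates converges to a point $\bar x$ with $g(\bar x)=0$ and $f(\bar x)=f^*$. This contradicts Definition 2.2. Therefore $\|g_i\|\ge c\Delta_i^\theta\ge c\Delta_k^\theta$ for all $i\le k$. Now apply (8). ∎

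**Theorem 4.1.** *Let Assumption A hold, and put $\sigma=2\theta(1+\nu)-1>0$.*

*(i) For every $\mu>0$,*

$$\Delta_k=O(k^{-1/\sigma}),\qquad \min_{i\le k}\|g_i\|=O(k^{-\theta/\sigma})=o\big(k^{-1/(1+2\nu)}\big).$$

*(ii) If $\mu\le2/(2\tilde m+1)$, or more generally if $\theta\nu<1$, then*

$$\|g_k\|=O\big(k^{-(1-\theta\nu)/(2\sigma)}\big).$$

*In particular, $\lim\|g_k\|=0$ and every cluster point is stationary.*

*(iii) If $\theta(1+\nu)<1$, then $\sum\|s_k\|<\infty$, and $x_k$ converges to a stationary point $x^*$ with*

$$\|x_k-x^*\|=O\big(k^{-(1-\theta(1+\nu))/\sigma}\big).$$

*Proof.* (i) By (7), (8) and Lemma 4.3,

$$\Delta_k-\Delta_{k+1}=\delta_k\ge cG_k^{2+2\nu}\ge c\Delta_k^{1+\sigma}.$$

Convexity gives $\Delta_{k+1}^{-\sigma}-\Delta_k^{-\sigma}\ge\sigma\Delta_k^{-1-\sigma}\delta_k\ge c$, so $\Delta_k=O(k^{-1/\sigma})$. Summing the decreases from $\lceil k/2\rceil$ to $k$ gives $kG_k^{2+2\nu}\le C\Delta_{\lceil k/2\rceil}$. Hence $G_k=O(k^{-\theta/\sigma})$. Finally, $\sigma/\theta=2+2\nu-1/\theta<1+2\nu$.

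(ii) The condition $\mu\le2/(2\tilde m+1)$ means $\nu\le1$, and so implies $\theta\nu<1$. We use the Łojasiewicz summation argument, as in Absil et al. [18]. For $0<a<1$,

$$\sum_{i\ge k}\delta_i\Delta_i^{-a}\le\int_0^{\Delta_k}t^{-a}\,dt=\frac{\Delta_k^{1-a}}{1-a}.\tag{9}$$

By (7) and Lemma 4.3,

$$\|g_i\|\|s_i\|\le C\delta_i\Delta_i^{-\theta\nu}.\tag{10}$$

The next step adapts an argument from trust-region theory [19, Chapter 4]. By (i), there is a first index $j>k$ with $\|g_j\|\le\|g_k\|/2$. Then

$$\frac{\|g_k\|}2\le L\sum_{i=k}^{j-1}\|s_i\|\le\frac{2L}{\|g_k\|}\sum_{i\ge k}\|g_i\|\|s_i\|.$$

Thus $\|g_k\|^2\le C\Delta_k^{1-\theta\nu}$ by (9) and (10), and (i) gives the rate.

(iii) Lemma 4.3 and (10) give $\|s_i\|\le C\delta_i\Delta_i^{-\theta(1+\nu)}$. By (9), $\sum_{i\ge k}\|s_i\|\le C\Delta_k^{1-\theta(1+\nu)}$. The claims now follow from (i) and (ii). ∎

**Corollary 4.1.** *Under Assumption A, $\{x_k\}$ has finite length and converges to a stationary point in each of the following cases.*

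*(a) $\mu<2/(2\tilde m+1)$, and $\nabla^2f$ is nonsingular at every stationary point. For any fixed $\mathcal A_3,\dots,\mathcal A_m$, the latter holds for almost every $(\mathcal A_2,b)$.*

*(b) $\mu<2/((2\tilde m+1)(R-1))$.*

*(c) The factor $\|g_k\|^\mu$ in (6) is replaced by $1/\log(e+1/\|g_k\|)$.*

*Proof.* For (a) and (b), apply Theorem 4.1(iii) with $\theta=1/2$ and $\theta=1-1/R$, respectively. The proof of that theorem uses Step 4 only through the fact that stored pairs satisfy (6). In case (c) they do so for every $\mu>0$ with a suitable $\varepsilon_c$, because the gradients are bounded. Hence (b) applies.

It remains to prove the assertion about almost every $(\mathcal A_2,b)$. The map $(x,\mathcal A_2,b)\mapsto(J(x),F(x))$ is a submersion, as one sees by varying $\mathcal A_2$ and $b$. The algebraic set where $F=0$ and $\det J=0$ therefore has codimension at least $n+1$. Its projection to the $(\mathcal A_2,b)$-space is a null set. Outside this algebraic set, $(x,\mathcal A_2,b)\mapsto J^\top F$ is a submersion: vary $J$ if $F\ne0$, and vary $F$ if $J$ is nonsingular. By the parametric form of Sard's theorem, $0$ is a regular value of $g$ for almost every $(\mathcal A_2,b)$. ∎

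For runs that approach nonsingular solutions, the restriction involving the memory can be removed.

**Theorem 4.2.** *Let Assumption A hold, let $\mu\le1$, and let $\tilde m$ be arbitrary. Suppose that all solutions of (1) are nonsingular, as is the case for almost every $b$ by Sard's theorem. If some cluster point of $\{x_k\}$ solves (1), then $x_k$ converges to it R-linearly, and only finitely many pairs are rejected.*

*Proof.* Here $f^*=0$, so every cluster point is a solution. The solutions form a compact discrete set, hence a finite set, and $\nabla^2f=J^\top J\succ0$ at each of them. Choose disjoint closed balls around them on which $\nabla^2f\succeq cI$. For large $i$, $x_i$ lies in one of these balls, and its distance to the center tends to zero. Lemma 4.3 with $\theta=1/2$ and (2) give

$$cf_i^{1/2}\le\|g_i\|\le Cf_i^{1/2}.$$

Let $i$ be large. If $x_i$ and $x_{i+1}$ lie in the same ball, then $\|s_i\|$ is small, and Lemma 4.1 gives

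$$s_i^\top\widetilde y_i\ge s_i^\top y_i-L\|s_i\|^3/3\ge c\|s_i\|^2.\tag{11}$$

If they lie in different balls, then $c\le\|s_i\|\le C$, and (3) gives $\|\widetilde y_i\|\le Cf_i^{1/2}$. If such a pair is accepted, then $\mu\le1$ gives $s_i^\top\widetilde y_i\ge cf_i^{1/2}$.

After absorbing finitely many early pairs into the constants, Lemma 4.2 applies with $a_1=a_3=C$ and $a_2=Cf_k^{-1/2}$. Hence $\cos\varphi_k\ge cf_k^{1/4}$. By (7),

$$\|s_k\|\le C\delta_kf_k^{-3/4}\le Cf_k^{1/4}\to0.$$

The iterates therefore eventually remain in one ball and converge to its center $x^*$. All late pairs satisfy (11), and they are accepted because $g_k\to0$. Lemma 4.2 now gives $\cos\varphi_k\ge c$, and (7) gives $f_{k+1}\le(1-c)f_k$. Finally, $\|x_k-x^*\|\le Cf_k^{1/2}$. ∎

## 5. Counterexamples

This section shows that the bound on $\mu$ in Theorem 4.1(ii) cannot be increased. As in [6, 7], the iterates are prescribed first and the objective is found by interpolation. Our cycle has one accepted step and five rejected steps. The rejected steps prepare the next accepted pair, so that every pair in the memory adds to the ill-conditioning.

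Let $n=4$, $c_1<1/4$ and $H_k^{(0)}=\gamma I$. A vector is called planar if it lies in the span of $e_1,e_2$. Asymptotic notation refers to $t\downarrow0$, and primes denote derivatives in $t$. We write $a\sim a'$ if $a/a'\to1$, and $a\asymp a'$ if $|a/a'|$ is bounded above and away from zero.

### 5.1. Parameters and stored pairs

Choose even integers $K,N$ and an integer $E$ such that

$$\begin{gathered}K\ge12,\qquad N\ge K+10,\qquad K\le E\le N+1,\\ 2E<(2\tilde m+1)K-2\tilde m-4,\qquad \mu(N-2)>K+6,\qquad \mu(N+1-E)<N.\end{gathered}\tag{12}$$

Such a choice exists for every $\mu>0$:

- If $\mu>2/(2\tilde m+1)$, fix $a$ with $\max\{1,1/\mu\}<a<\tilde m+\frac12$. Take $K$ large, $N=2\lceil aK/2\rceil$ and $E=N+1$.
- Otherwise $\mu<1$. Take $K=E=12$ and $N$ large.

For $\lambda\in(0,1)$ put

$$r=\frac{1-\lambda}{\sqrt2},\qquad\beta=\lambda^{N/5},\qquad\varrho=\frac{1-\beta}{Nr}.$$

The limits of $\varrho$ as $\lambda\to0$ and $\lambda\to1$ are $\sqrt2/N<1/4$ and $\sqrt2/5>1/4$. We can therefore fix $\lambda$ with $c_1<\varrho<1/4$.

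Define the planar vectors

$$p=e_1+te_2,\qquad q=e_2-te_1,\qquad\hat p=p+t^Ke_2,\qquad\hat q=q-t^Ke_1.$$

They satisfy $q^\top p=\hat q^\top\hat p=0$ and $q^\top\hat p=-\hat q^\top p=t^K$. Call $(\hat p,t^6q)$ the *model pair at $t$*.

Let $M_0=\gamma^{-1}I$, and let $M_j(t)$ be the $B$-update (5) of $M_{j-1}(t/\lambda)$ by the model pair at $t$. Then $M=M_{\tilde m}(t)$ is the matrix $B_k$ formed from the model pairs at $t/\lambda^{\tilde m-1},\dots,t/\lambda,t$. Also put

$$u_j(t)=\frac{M_{j-1}(t/\lambda)\hat p}{\hat p^\top M_{j-1}(t/\lambda)\hat p},\qquad u=u_{\tilde m+1}.$$

All these functions are rational in $t$.

**Lemma 5.1.** *For $j\ge1$, the vector $u_j$ is planar, $u_j=O(1/t)$, and*

$$M_j=t^{6-K}qq^\top+D_j\hat q\hat q^\top+\gamma^{-1}(e_3e_3^\top+e_4e_4^\top),\qquad 0<D_j\asymp t^{2(j-1)(K-1)}.\tag{13}$$

*For bounded vector functions $v,\bar v$,*

$$v^\top M\bar v=t^{6-K}\Big[(q^\top v)(q^\top\bar v)+o\big((|q^\top v|+t^E)(|q^\top\bar v|+t^E)\big)\Big]+\frac{v^{(3)}\bar v^{(3)}+v^{(4)}\bar v^{(4)}}{\gamma}.\tag{14}$$

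*Proof.* The updates change only the planar block. A positive definite matrix $A$ on that plane satisfies

$$A-\frac{A\hat p\hat p^\top A}{\hat p^\top A\hat p}=\frac{\det A}{\hat p^\top A\hat p}\,\hat q\hat q^\top.$$

This gives the form (13), with $D_1=1/(\gamma\|\hat p\|^2)$.

Assume (13) for $j$, and put $\bar t=t/\lambda$. The planar block of $M_j(\bar t)$ has determinant $\bar t^{K+6}D_j(\bar t)$. Both $q(\bar t)^\top\hat p(t)$ and $\hat q(\bar t)^\top\hat p(t)$ are $\asymp t$. Hence

$$M_j(\bar t)\hat p=O(t^{7-K}),\qquad\hat p^\top M_j(\bar t)\hat p\asymp t^{8-K}.$$

It follows that $D_{j+1}\asymp t^{2K-2}D_j$ and $u_{j+1}=O(1/t)$. Also $u_1=\hat p/\|\hat p\|^2$.

By (12), $D_{\tilde m}=o(t^{6-K})$ and $t^{2K}D_{\tilde m}=o(t^{6-K+2E})$. Since $\hat q^\top v=q^\top v-t^Kv^{(1)}$,

$$D_{\tilde m}^{1/2}|\hat q^\top v|=o\big(t^{(6-K)/2}\big)\,(|q^\top v|+t^E).$$

Substitution in (13) proves (14). ∎

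### 5.2. The cycle

We define curves $X_i(t)$, values $h_i(t)$ and gradients $w_i(t)$ for $0\le i\le5$. Put

$$(X_6,h_6,w_6)(t)=(X_0,h_0,w_0)(\lambda t),\qquad S_i=X_{i+1}-X_i.$$

*The accepted step.* Choose a polynomial $\chi$ with $\chi(0)=1$ such that $t\chi u$ is polynomial. Define the polynomials

$$\ell=t^{N-K-7}\chi,\qquad\chi_1=\chi\,(1-t^Ku^{(2)}),\qquad\zeta=\chi_1+\frac{2t\chi_1'}N,\qquad\tau=\frac\ell t\Big(\frac{K+6}2-t\,u^\top\hat p'\Big).$$

Then $\ell=O(t^3)$, $\chi_1(0)=\zeta(0)=1$ and $\tau=O(t^2)$. Set

$$\begin{aligned}X_1&=te_3+\int_0^t(\zeta p+\tau\hat p),&X_0&=X_1+\ell\hat p,\\ h_1&=t^N\chi_1^2/N,&h_0&=h_1+\tfrac12t^{K+6}\ell^2,\\ w_0&=t^{K+6}\ell u,&w_1&=w_0-t^6\ell q.\end{aligned}\tag{15}$$

Since $u^\top\hat p=1$, the planar vector $w_1$ is orthogonal to $\hat p$. Comparing second components gives

$$w_1=-t^{N-K-1}\chi_1\hat q.\tag{16}$$

Both $X_0$ and $X_1$ have the form $(t+O(t^2),\,t^2/2+O(t^3),\,t,\,0)$. Therefore

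$$q^\top X_6=O(t^2),\qquad q^\top(X_6-X_1)\sim\tfrac12(1-\lambda)^2t^2=r^2t^2.\tag{17}$$

*The rejected steps.* Put

$$\pi=q^\top X_6+\frac{t^{K-7}}{\gamma r}+t^E,\qquad\xi=t^{E-2}-\pi'=O(t),$$

and define

$$\begin{aligned}X_2&=X_1-rtp,\\ X_3&=\Big(\xi\big(\tfrac t{1-r}\big)-1\Big)p+\pi e_2+te_3+e_4,\\ X_4&=\xi p+\pi e_2+(1-r)te_3+e_4,\\ X_5&=X_4+p-t^Ee_2.\end{aligned}\tag{18}$$

For $2\le i\le5$, set

$$h_i=\frac{\beta^{i-1}t^N\chi_i^2}{N},\qquad w_i=h_i'\,\frac{MS_i}{X_i'^\top MS_i}.\tag{19}$$

Here $\chi_i$ is a polynomial with $\chi_i(0)=1$ that clears all denominators of $MS_i/(X_i'^\top MS_i)$ other than powers of $t$. Table 1 below shows that $X_i'^\top MS_i\not\equiv0$.

**Lemma 5.2.** *The functions $X_i,h_i,w_i$ are polynomial, and*

$$h_i'=w_i^\top X_i'\quad(0\le i\le5),\qquad w_4=\beta^3t^{N+1-E}(e_2+o(1)).\tag{20}$$

*Suppose that $f(X_i)=\frac12+h_i$ and $g(X_i)=w_i$ for all $i$. Let $t>0$ be sufficiently small, and let Algorithm 1 be at $X_0(t)$ with multiples of the model pairs at $t/\lambda^{\tilde m},\dots,t/\lambda$ in memory. Then $S_0,\dots,S_5$ are admissible successive strong Wolfe steps. The first pair is accepted and is a multiple of the model pair at $t$. The other five are rejected.*

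*Proof.* We begin with the estimates. The identity $q^\top(ap+\bar ae_2)'=a+\bar a'$ for scalar functions $a,\bar a$, together with (17) and (18), gives the first three columns of data in Table 1. The last three follow from (14), using $K\ge12$ and $E\ge K$.

**Table 1.** Leading terms for the rejected steps. Zero entries are exact.

| $i$ | $q^\top X_i'$ | $q^\top S_i$ | $(S_i^{(3)},S_i^{(4)})$ | $S_i^\top MS_i$ | $X_i'^\top MS_i$ | $S_{i-1}^\top MS_i$ |
|---|---|---|---|---|---|---|
| 1 | | $0$ | $(0,0)$ | | | |
| 2 | $-rt$ | $r^2t^2$ | $(0,1)$ | $r^4t^{10-K}$ | $-r^3t^{9-K}$ | $o(t^{E+8-K})$ |
| 3 | $-1$ | $0$ | $(-rt,0)$ | $r^2t^2/\gamma$ | $-rt/\gamma$ | $o(t^{E+8-K})$ |
| 4 | $t^{E-2}$ | $-t^E$ | $(0,0)$ | $t^{2E+6-K}$ | $-t^{2E+4-K}$ | $o(t^{2E+6-K})$ |
| 5 | $1$ | $-t^{K-7}/(\gamma r)$ | $(O(t),-1)$ | $1/\gamma$ | $-1/(\gamma rt)$ | $O(t^{E-1})$ |

Taking coordinate vectors for $\bar v$ in (14) also gives

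$$MS_2=O(t^{8-K}),\quad MS_3=O(t),\quad MS_4=-t^{E+6-K}(e_2+o(1)),\quad MS_5=O(1/t).$$

Since $h_i'\sim\beta^{i-1}t^{N-1}$, the vectors $w_2,w_3,w_5$ are $O(t^{N-2})$, and $w_4$ is as in (20). Because $\chi_i$ divides $h_i'$, the only possible pole of $w_i$ is at $0$. Each $w_i$ is bounded there, so it is polynomial.

*Chain rule.* For $i\ge2$, the identity $h_i'=w_i^\top X_i'$ follows from (19). For $i=1$, (16) gives $w_1^\top X_1'=t^{N-1}\chi_1\zeta=h_1'$. For $i=0$, the definition of $\tau$ gives

$$w_0^\top X_0'=(w_1+t^6\ell q)^\top X_1'+w_0^\top(\ell\hat p)'=h_1'+t^{K+6}\ell\big(\tau+\ell'+\ell u^\top\hat p'\big)=h_0'.$$

*The step $S_0=-\ell\hat p$.* The gradient $w_0$ is a negative multiple of $M(t/\lambda)S_0$, so $S_0$ has the direction required by Step 3. Moreover,

$$w_1^\top S_0=0,\qquad h_0-h_1=-\tfrac12w_0^\top S_0.$$

Thus the strong Wolfe conditions hold and $\phi^H=0$. The pair is $-\ell(\hat p,t^6q)$, with curvature $s^\top\widetilde y/\|s\|^2\sim t^{K+6}$. Since $\|w_0\|^\mu=O(t^{\mu(N-2)})$, it is accepted by (12). The matrix $B_k$ becomes $M(t)$.

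*The steps $S_1,\dots,S_5$.* By (13), $MS_1=rt^{K+1}D_{\tilde m}\hat q$. Together with (16), (19) and Table 1, this shows that each $w_i$ is a negative multiple of $MS_i$. So all five directions are correct as long as the memory is unchanged. Furthermore,

$$w_i^\top S_i\sim-r\beta^{i-1}t^N\quad(i=1,2,3,5),\qquad w_4^\top S_4\sim-\beta^3t^{N+1}.\tag{21}$$

We claim that

$$w_{i+1}^\top S_i=o(t^{N+1})\qquad(1\le i\le5).\tag{22}$$

For $i\le4$, this follows from (19) and the last two columns of Table 1. For $i=5$, put $v=\hat p(\lambda t)$, so that $w_6=(\lambda t)^{N-1}\chi(\lambda t)Mv/(v^\top Mv)$. Since $q^\top v\asymp t$, (14) gives $v^\top Mv\asymp t^{8-K}$ and $v^\top MS_5=O(1)$. Hence $w_6^\top S_5=O(t^{N+K-9})$, which proves (22).

Since $h_0\sim t^N/N$ and $\lambda^N=\beta^5$,

$$h_i-h_{i+1}\sim\beta^{i-1}(1-\beta)t^N/N=\varrho r\beta^{i-1}t^N\qquad(1\le i\le5).\tag{23}$$

Relations (21)–(23) and $\varrho>c_1$ give the strong Wolfe conditions. For $i=1,2,3,5$, (4) gives

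$$s^\top\widetilde y\sim(4\varrho-1)r\beta^{i-1}t^N<0,$$

so the pair is rejected. For $i=4$, we have $s^\top\widetilde y=O(t^N)$, $\|S_4\|\to1$ and $\|w_4\|^\mu\asymp t^{\mu(N+1-E)}$. The last inequality in (12) shows that this pair is also rejected. ∎

### 5.3. Realization by a tensor equation

**Lemma 5.3.** *Take finitely many distinct points with fourth coordinate at least $2$, and assign to each a value $h>0$ and a vector $w$. Let $x_0$ be one of these points. There is a polynomial map $F:\mathbb R^4\to\mathbb R^4$ such that $f=\frac12\|F\|^2$ has the following properties:*

- *$f=\frac12+h$ and $g=w$ at the given points;*
- *$f(X_i)=\frac12+h_i$ and $g(X_i)=w_i$ for $0\le i\le5$;*
- *$\mathcal L(x_0)$ is bounded.*

*Proof.* Let $Z$ be the union of the given points and the six curves $X_i(\mathbb R)$. We first construct polynomials $\Phi,F^{(1)},F^{(2)}$ such that, on $Z$,

$$\Phi=h,\qquad\nabla\Phi=w,\qquad (F^{(1)})^2+(F^{(2)})^2=2h.\tag{24}$$

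For $1\le i\le5$, we have $2h_i=\psi_i^2$ with the nonconstant polynomial $\psi_i=(2\beta^{i-1}/N)^{1/2}t^{N/2}\chi_i$.

*The curves $X_0$ and $X_1$.* Write $z=x^{(3)}$ and $\eta=x-X_1(z)$. Start with

$$\Phi=h_1(z)+w_1(z)^\top\eta+z^6\Big(\eta^{(1)}\eta^{(2)}-\big(z+\tfrac12z^K\big)(\eta^{(1)})^2\Big),$$

$$F^{(1)}=\psi_1(z),\qquad F^{(2)}=z^{(K+6)/2}\eta^{(1)}.$$

Substituting $\eta=0$ and $\eta=\ell\hat p$ verifies (24) on $X_1$ and $X_0$, except for the derivative $\partial_3\Phi$. On any of the six curves, this derivative is correct once the value and the other three derivatives are. This follows from the chain rule in (20), because $X_i^{(3)}$ is a nonzero multiple of $t$.

*The remaining curves and points.* We add $X_2,\dots,X_5$ and then the given points, one at a time. For each we use a polynomial $U$ that vanishes on everything already treated.

The polynomials $\hat q(z)^\top\eta$ and $\eta^{(1)}(\eta^{(1)}-\ell(z))$ vanish on $X_0$ and $X_1$. On $X_2$ they equal $rt^{K+1}$ and $rt(rt+\ell)$, whose greatest common divisor is $t^2$. By Bézout's identity, a combination $U$ of them with coefficients in $\mathbb R[z]$ satisfies $U(X_2)=t^2$.

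The polynomial $P=x^{(1)}-\xi(z/(1-r))$ equals $-1,0,1$ on $X_3,X_4,X_5$. For these curves take, respectively,

$$U=x^{(4)},\qquad U=x^{(4)}(P+1),\qquad U=\tfrac12x^{(4)}P(P+1).$$

For a given point, take $x^{(4)}(x^{(4)}-1)$ times affine factors that vanish at the earlier points but not at the new one, and normalize. Thus $U=1$ on the new curve or point in every case except $X_2$.

For a curve $X_i$, let $v=U(X_i)$ and define

$$R_0=\frac{h_i-\Phi(X_i)}{v^2},\qquad R_j=\frac{w_i^{(j)}-\partial_j\Phi(X_i)}{v^2}-\frac{2R_0\,\partial_jU(X_i)}{v}\quad(j=1,2,4).$$

These are polynomials in $t$. Only $i=2$ needs checking, and there $h_2$, $w_2$, $\Phi(X_2)$ and $\partial_j\Phi(X_2)$ for $j=1,2,4$ are divisible by $t^6$. Regard $t$ as the linear function of $z$ defined by $X_i^{(3)}(t)=z$, and add to $\Phi$ the polynomial

$$U^2\Big(R_0(t)+\sum_{j=1,2,4}R_j(t)\big(x^{(j)}-X_i^{(j)}(t)\big)\Big).$$

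This gives the required value and gradient on $X_i$ and preserves the earlier ones.

Similarly, add $U\,(\psi_i-F^{(1)}(X_i))/v$ to $F^{(1)}$ and $-U\,F^{(2)}(X_i)/v$ to $F^{(2)}$. For $i=2$, the numerators $\psi_2-F^{(1)}(X_2)$ and $F^{(2)}(X_2)$ are divisible by $t^2$. At a given point, add $U^2$ times a suitable affine function to $\Phi$, and suitable constant multiples of $U$ to $F^{(1)}$ and $F^{(2)}$. This establishes (24).

*The last two components.* The polynomial $\Psi=\Phi-\frac12\big((F^{(1)})^2+(F^{(2)})^2\big)$ vanishes on $Z$. Each curve is a polynomial graph over $z$, so some polynomial $W\ge0$ has real zero set exactly $Z$. Put

$$F^{(3)}=1+\Psi,\qquad F^{(4)}=(1+\|x\|^2)^{\kappa+1}W,$$

with $\kappa$ to be chosen. Then

$$f=\tfrac12+\Phi+\tfrac12\Psi^2+\tfrac12(F^{(4)})^2,$$

which has the required values and gradients on $Z$ for every $\kappa$.

The closed semialgebraic set $\Omega=\{x:(F^{(1)}(x))^2\le2f(x_0)\}$ contains $\mathcal L(x_0)$ and does not depend on $\kappa$. Its intersection with $Z$ is bounded, since $F^{(1)}$ is a nonconstant polynomial along each curve. Hence $W>0$ on the part of $\Omega$ outside a large open ball. Choose $\kappa$ by applying Lemma 2.2 to $1/W$ on that part. There $F^{(4)}\ge c(1+\|x\|^2)$, so $\mathcal L(x_0)$ is bounded. ∎

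**Theorem 5.1.** *Let $\tilde m\ge1$, $\mu>0$, $\varepsilon_c>0$, $0<c_1<1/4$ and $c_1<c_2<1$. Let the initial matrices be a fixed positive multiple of $I$ or be given by the truncated BB scaling. There are a GSTE with $n=4$, a starting point satisfying Assumption A, and an infinite run of Algorithm 1 with strong Wolfe steps such that:*

*(i) $\{x_k\}$ has four cluster points;*

*(ii) if $\mu>2/(2\tilde m+1)$, one of them is not stationary.*

*Proof.* First let $H_k^{(0)}=\gamma I$. Take $t_0>0$ small, and put $t_j=\lambda^jt_0$ and $T=2+1/\varepsilon_c$.

We fill the empty memory in $\tilde m$ stages. Stage $j$ uses $t=t_j$ and a small number $\ell_j>0$, and consists of the three steps in Table 2.

**Table 2.** Stage $j$ of the initial phase.

| Step $s$ | Gradient $g$ at its start | Decrease of $f$ |
|---|---|---|
| $-\ell_j\hat p$ | $t^{K+6}\ell_ju_j$ | $-\frac12g^\top s$ |
| $-p$ | $t^{K+6}\ell_ju_j-t^6\ell_jq$ | $-\varrho\,g^\top s$ |
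| $-Te_4$ | $e_4$ | $-\varrho\,g^\top s$ |

Define the points and values backwards, so that the last stage ends at $X_0(t_{\tilde m+1})$ with value $\frac12+h_0(t_{\tilde m+1})$. The three starting points in stage $j$ are distinct and have fourth coordinate $(\tilde m-j+1)T$. All values exceed $1/2$. Lemma 5.3, with $x_0$ the first point, therefore realizes these data and the six curves by a GSTE satisfying Assumption A.

Suppose that stage $j$ starts with $B_k=M_{j-1}(t/\lambda)$, as is true for $j=1$. Each step in Table 2 is orthogonal to the gradient at its endpoint, so the strong Wolfe conditions hold. The first gradient is a negative multiple of $B_ks$. The first step has $\phi^H=0$ and produces the pair $-\ell_j(\hat p,t^6q)$. Its curvature does not depend on $\ell_j$, so it is accepted when $\ell_j$ is small. The matrix becomes $M_j(t)$.

The second gradient equals $-t^6\ell_j(1-t^Ku_j^{(2)})\hat q$. By Lemma 5.1, the second and third gradients are negative multiples of $M_j(t)s$ for their respective steps. Both pairs are rejected, because (4) gives $s^\top\widetilde y=(4\varrho-1)|g^\top s|<0$. This completes the induction over the stages.

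Lemma 5.2 now applies successively with $t=t_{\tilde m+1},t_{\tilde m+2},\dots$. By (15) and (18), the cluster points of the run are

$$0,\qquad e_4-e_1,\qquad e_4,\qquad e_4+e_1.$$

If $\mu>2/(2\tilde m+1)$, then $E=N+1$. Since $X_4(t)\to e_4$, (20) gives $g(e_4)=\beta^3e_2\ne0$.

Finally, consider the truncated BB scaling. For a model pair, the two quotients in Remark 3.1 are asymptotic to $t^{-K-6}$ and $t^{K-6}$. Carry out the construction with $\gamma=\gamma_{\max}$ if $\omega>0$, and with $\gamma=\gamma_{\min}$ if $\omega=0$. For small $t_0$, the scaling returns this $\gamma$ after every accepted pair. The multiplier at $k=0$ does not affect the first search ray, so the same run results. ∎

Theorems 4.1(ii) and 5.1(ii) together give the exact threshold.

**Corollary 5.1.** *Let $c_1<1/4$, and let the initial matrices be as in Theorem 5.1. Then $\|g_k\|\to0$ for every infinite run of Algorithm 1 on every GSTE satisfying Assumption A if and only if*

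$$\mu\le\frac{2}{2\tilde m+1}.$$

**Remark 5.1.** Within the range $0<\mu\le1$, the same threshold holds for the standard cautious L-BFGS method, which uses $y_k$ in place of $\widetilde y_k$. The proof of Theorem 4.1 is unchanged. In the counterexample, the accepted pairs have $\phi^H=0$. On the rejected steps of the cycle, $s^\top y/\|s\|^2=o(\|g\|)$. This follows from (16), (21), (22) and the bound $\|w_i\|\ge ct^{N-1}$ implied by (20). For the second and third steps of Table 2, the quotient is $O(t^K\|g\|)$ and $1/T<\varepsilon_c$, respectively. Hence the same pairs are rejected when $\mu\le1$.

## 6. Conclusion

Under the assumptions of [10], the conclusion $\liminf\|g_k\|=0$ has been strengthened to an explicit rate for the smallest gradient norm for all parameters, and to $\|g_k\|\to0$ for $\mu\le2/(2\tilde m+1)$. For $c_1<1/4$, this range is exact at every memory size. Convergence of the iterates has been proved under the additional conditions of Theorem 4.1(iii), Corollary 4.1 and Theorem 4.2.

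The counterexamples use tensors of high order and specially chosen strong Wolfe steps, so they do not predict the behavior of a particular line-search code. The exact threshold for a fixed tensor order, for $n\le3$, or for $c_1\ge1/4$ is not determined here.
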